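\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{BAMO: Optimal Zeroth-Order Variance Reduction\\ for SGD with Balanced Mini-Batches}
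\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid methods for nonconvex finite sums use cheap function values to save expensive gradients. VAMO, proposed by Chen and Ma, has rate $O(1/T+\sigma_0^2/b)$, where $T$ is the number of iterations, $b$ is the batch size and $\sigma_0^2$ is the gradient variance. This does not improve on SPIDER and PAGE, which use gradients alone. We introduce BAMO (BAlanced Mixed-gradient Optimizer), in which function values decide which components to differentiate. With the budget and assumptions of VAMO, its rate is $O(1/T+\sigma_b^2/b^2)$, where $\sigma_k^2$ bounds the variance outside the top $k$ principal directions of the component gradients. To reach an $\epsilon$-stationary point it uses $O(B_\epsilon+\sqrt{B_\epsilon}\,L\Delta/\epsilon^2)$ component gradients and full-batch evaluations, regardless of the dimension $d$. The effective dimension $B_\epsilon$ replaces $\min\{n,\sigma_0^2/\epsilon^2\}$ in the bound of PAGE. Under polynomial spectral decay, this is polynomially better than every gradient-only method. We prove a matching lower bound for all randomized hybrid methods in the cost model of VAMO when $d$ is large. We also determine the whole trade-off between gradients and full-batch evaluations, for every spectrum and every dimension above a squared logarithm, up to constants and a logarithmic shift of the spectral index.
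\end{abstract}

\section{Introduction}

The first-order (FO) complexity of nonconvex finite-sum optimization is well understood. Suppose that there are $n$ components, each $L$-smooth, with initial gap $\Delta$ and gradient variance $\sigma_0^2$. SPIDER and PAGE \citep{fang,page} find an $\epsilon$-stationary point with
\begin{equation}\label{eq:page}
O\bigl(n_\epsilon+\sqrt{n_\epsilon}\,\kappa\bigr)\ \text{gradients},\qquad
n_\epsilon=\min\{n,\lceil\sigma_0^2/\epsilon^2\rceil\},\quad \kappa=L\Delta/\epsilon^2 .
\end{equation}
The factor $\sqrt n$ is necessary even for individually smooth components \citep{peng}.

Zeroth-order (ZO) queries need no backpropagation, so one may hope to spend them in place of gradients. \citet{vamo} study this question with a value costing $1$ and a gradient costing $d$. Their method VAMO adds a full-batch ZO control variate to mini-batch SGD and has rate $O(1/T+\sigma_0^2/b)$. However, $q$ random directions capture only a fraction $q/d$ of the squared norm of a gradient, and the control variate is weighted by $q/d$ accordingly. For $q\ll d$ the guarantee is that of constant-step SGD. Can a dimension-free number of full-batch evaluations improve on \eqref{eq:page}, and by how much?

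We answer this question with \textbf{BAMO (BAlanced Mixed-gradient Optimizer)}. A few random directions say little about any one gradient, but they reveal the approximate linear relations among the $n$ component gradients. BAMO draws an unbiased weighted mini-batch whose finite differences agree exactly with those of the full batch. With $2r+1$ directions, this removes the top $r$ eigenvalues from the variance, although the eigenvectors are never computed and may change from point to point. We prove three results.
\begin{itemize}
\item BAMO replaces $n_\epsilon$ in \eqref{eq:page} by an effective dimension $B_\epsilon\le n_\epsilon$ (Theorem~\ref{thm:rate}, Corollary~\ref{cor:rate}).
\item In the cost model above, with $d\ge n_\epsilon$ and $d$ at least polylogarithmic, this is optimal up to a constant for every spectrum. Gradient-only methods can benefit from only logarithmically many eigenvalues (Theorem~\ref{thm:cost}). For spectral tails $k^{-\beta}$, the optimal exponent of $1/\epsilon$ drops from $3$ to $2+1/(1+\beta)$.
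\item For separate budgets of gradients and full-batch evaluations, we characterize the minimax error (Theorem~\ref{thm:tradeoff}). When only the total variance is bounded, the characterization is exact up to constants.
\end{itemize}

\section{Related Work}

\paragraph{First-order optimization.}
The inner loop of BAMO is the recursive estimator of SARAH and SPIDER \citep{sarah,fang}, and its analysis is standard. Lower bounds based on hidden chains go back to \citet{carmon} and \citet{arjevani}. The closest to ours is the $\Omega(n+\sqrt n\kappa)$ bound of \citet{peng}. Like them, we spread each hidden direction over the components and use flat gates together with the radial map of \citet{carmon}. Their result has no separate budget of values and no constraint on the spectrum. For a single function with exact gradients, lower bounds are also known in fixed dimension \citep{ou}.

\paragraph{Zeroth-order optimization.}
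ZO-SVRG \citep{liu} was improved by \citet{ji}, whose ZO-SPIDER-Coord uses $d$ times \eqref{eq:page} function values. \citet{xia} prove lower bounds linear in $d$ for randomized methods, including $\Omega(d\kappa)$ exact values when $d\gtrsim\kappa\log\kappa$. They also separate chain coordinates from a shared workspace and use recursive constructions. Our hard instance handles both oracles at once and keeps the noise of low rank.

\paragraph{Hybrid algorithms and batch selection.}
Mixing full-batch and stochastic oracles was studied for convex problems by \citet{mahdavi}. Our starting point is VAMO \citep{vamo}. Its multi-point version is stated with error term $(1-q/d)^2/b$. For $b<n$ the proof gives the factor $24q/d+(1-q/d)^2\ge1$ and then omits the first summand, so we compare with the $1/b$ bound. For $q\le d/2$ the two differ only by a constant.

Drawing a sample that matches known totals is the balanced sampling of \citet{deville}. The covariance bound we need is due to \citet{bansalgarg} and \citet{bansal}; we include a short proof of our version. The sketch is analyzed as in \citet{hmt}. Removing a low-rank part before sampling is also the principle of Hutch++ \citep{hutch}. \citet{cosentino} and \citet{carrell} select or reorder training examples using computed per-sample gradients, whereas BAMO selects them from values before any differentiation. Table~\ref{tab:summary} compares the guarantees.

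\begin{table}[ht]
\centering\small
\caption{Rates with $O(b)$ gradients per iteration on average, and the cost of reaching accuracy $\epsilon$ when a value costs $1$ and a gradient costs $d$. The costs in the last two rows hold under the conditions of Theorem~\ref{thm:cost}.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Oracle}&\textbf{Convergence rate}&\textbf{Cost}\\
\midrule
VAMO&mixed&$O(1/T+\sigma_0^2/b)$&$O(\kappa(n+d+d\sigma_0^2/\epsilon^2))$\\
SPIDER, PAGE&FO&$O(1/T+\sigma_0^2/b^2)$&$O(d(n_\epsilon+\sqrt{n_\epsilon}\,\kappa))$\\
ZO-SPIDER-Coord&ZO&--&$O(d(n_\epsilon+\sqrt{n_\epsilon}\,\kappa))$\\
BAMO&mixed&$O(1/T+\sigma_b^2/b^2)$&$O(d(B_\epsilon+\sqrt{B_\epsilon}\,\kappa))$\\
Lower bound&mixed&--&$\Omega(d(B_\epsilon+\sqrt{B_\epsilon}\,\kappa))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The problem is to minimize $f(\x)=\frac1n\sum_{i=1}^nf_i(\x)$ over $\R^d$, starting from $\mathbf 0$.

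\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}

Let $\Sigma(\x)=\frac1n\sum_i(\nabla f_i(\x)-\nabla f(\x))(\nabla f_i(\x)-\nabla f(\x))^\top$. Let $\tau_k(\x)$ be the sum of its eigenvalues other than the $k$ largest.

\begin{assumption}[Variance profile]\label{as:var}
For a given sequence $\sigma_0\ge\sigma_1\ge\dots\ge0$ with $\sigma_0>0$, we have $\tau_k(\x)\le\sigma_k^2$ for all $\x$ and $k$.
\end{assumption}

The bounded-variance assumption of \citet{vamo} is exactly the constant profile $\sigma_k\equiv\sigma$. Thus Assumption~\ref{as:var} excludes none of their problems. Define the \emph{effective dimension}
\[
B_\epsilon=\min\bigl\{B\in\{1,\dots,n\}:\ B=n\ \text{ or }\ \sigma_B^2\le B\epsilon^2\bigr\}.
\]
Always $B_\epsilon\le n_\epsilon$. If $\sigma_k^2=\sum_{j>k}\lambda_j$ with $\lambda_j$ nonincreasing, then $B_\epsilon$ is of the order of $\min\{n,1+\sum_j\min(1,\lambda_j/\epsilon^2)\}$, while $n_\epsilon$ is of the order of $\min\{n,1+\sum_j\lambda_j/\epsilon^2\}$.

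\subsection{Convergence Notion}

An output $\bar\x$ is $\epsilon$-stationary if $\E\|\nabla f(\bar\x)\|^2\le\epsilon^2$. There are three kinds of exact queries.
\begin{itemize}
\item A \emph{gradient query} returns $(f_i(\x),\nabla f_i(\x))$ and costs $d$.
\item A \emph{value query} returns $f_i(\x)$ and costs $1$.
\item A \emph{pass}, or full-batch evaluation, returns $(f_1(\x),\dots,f_n(\x))$ and costs $n$.
\end{itemize}
Algorithms may be randomized and adaptive, may query any index and point, and may output any point. Budgets hold on every run. For fixed $n,d,L,\Delta$ and profile, let $\cE(N,Q,M)$ be the infimum, over algorithms with at most $N$ gradient queries, $Q$ passes and $M$ value queries, of the worst-case $\E\|\nabla f(\bar\x)\|^2$ under Assumptions~\ref{as:smooth} and~\ref{as:var}. We write $\cE(N,Q)=\cE(N,Q,0)$.

\subsection{ZO Gradient Sketch}

For an integer $r\ge1$ put $q=2r+1$, and for $r=0$ put $q=0$. Draw independent $\bu_1,\dots,\bu_q\sim\mathcal N(0,I_d)$. The sketch $Y\in\R^{q\times n}$ at $\x$, with smoothing parameter $\mu>0$, is
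\begin{equation}\label{eq:sketch}
Y_{ji}=\frac{\|\bu_j\|^2}{\mu}\Bigl[f_i\Bigl(\x+\frac{\mu\bu_j}{\|\bu_j\|^2}\Bigr)-f_i(\x)\Bigr].
\end{equation}
It takes at most $4r$ passes. Smoothness gives $|Y_{ji}-\langle\bu_j,\nabla f_i(\x)\rangle|\le L\mu/2$.

\subsection{Notations}

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $\one$ for the all-ones vector, $\diag U$ for the diagonal part of $U$, and $\nabla f_\cI$ for the average gradient over a batch $\cI$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Balanced FO and ZO Variance Reduction (BAMO)}

\subsection{From Control Variates to Balanced Mini-Batches}

At a snapshot $\x$, BAMO draws nonnegative weights $\bw\in\R^n$ from the sketch alone. For an integer $1\le B\le n$, they satisfy, conditionally on $Y$,
\begin{equation}\label{eq:weights}
\E\bw=\frac{\one}{n},\qquad \one^\top\bw=1,\qquad Y\bw=\frac{Y\one}{n},\qquad \Cov(\bw)\preceq\frac{2}{nB}I,
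\end{equation}
and at most $B+2q+1$ of them are nonzero (Appendix~\ref{app:round}). The snapshot gradient is
\begin{equation}\label{eq:est}
\hat\g=\sum_{i:\,w_i>0}w_i\nabla f_i(\x).
\end{equation}
It is exactly unbiased for every $\mu$. The third condition in \eqref{eq:weights} cancels the part of the noise that is linearly predictable from the sketch. The fourth makes the remainder average out as it would in an independent batch.

\begin{algorithm}[ht]
\caption{BAMO$(S,m,b,B,r,\eta,\mu)$}\label{alg:bamo}
\begin{algorithmic}[1]
\STATE $\bar\x_0=\mathbf 0$
\FOR{$s=1,\dots,S$}
\STATE $\x_0^s=\bar\x_{s-1}$; compute the sketch \eqref{eq:sketch} at $\x_0^s$
\STATE draw weights satisfying \eqref{eq:weights} and set $\bv_0^s=\hat\g$ as in \eqref{eq:est}
\FOR{$k=0,\dots,m-1$}
\STATE if $k\ge1$, draw $b$ independent uniform indices $\cI_k$ and set $\bv_k^s=\bv_{k-1}^s+\nabla f_{\cI_k}(\x_k^s)-\nabla f_{\cI_k}(\x_{k-1}^s)$
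\STATE $\x_{k+1}^s=\x_k^s-\eta\bv_k^s$
\ENDFOR
\STATE $\bar\x_s=\x_m^s$
\ENDFOR
\STATE output a uniformly random $\bar\x$ among the $\x_k^s$ with $0\le k<m$ and $1\le s\le S$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold. Take $0\le r\le B\le n$, $T=Sm$ and $\eta=\frac1{2L}\min\{1,\sqrt{b/m}\}$. Algorithm~\ref{alg:bamo} makes at most $8BS+2bT$ gradient queries and $4rS$ passes, and
\begin{equation}\label{eq:rate}
\E\|\nabla f(\bar\x)\|^2\le\frac{4L\Delta}{T}\max\Bigl\{1,\sqrt{\frac mb}\Bigr\}+\frac{8\sigma_r^2+qL^2\mu^2}{B}.
\end{equation}
The last term is absent if $B=n$. The proof is in Appendix~\ref{app:rate}.
\end{theorem}

Two parameter choices give the entries of Table~\ref{tab:summary}.

\begin{corollary}\label{cor:rate}
(i) Let $b\le n$, $m=r=b$, $B=\min\{n,b^2\}$ and $\mu^2=\Delta/(LT)$. With at most $10bT$ gradient queries and $4T$ passes,
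\[
\E\|\nabla f(\bar\x)\|^2\le\frac{7L\Delta}{T}+\frac{8\sigma_b^2}{b^2}.
\]
(ii) Let $r=B_\epsilon$, $m=B=\min\{n,32B_\epsilon\}$, $b=1$, $\mu=\epsilon/L$ and $S=\lceil8\kappa/\sqrt B\rceil$. Then $\bar\x$ is $\epsilon$-stationary, and the numbers of gradient queries and passes are both
\[
O\bigl(B_\epsilon+\sqrt{B_\epsilon}\,\kappa\bigr).
\]
The proof is in Appendix~\ref{app:cor}.
\end{corollary}

The analysis of VAMO uses epochs of constant length, so its two-point version spends $\Theta(bT)$ gradients and $\Theta(nT)$ values. Part (i) has the same budget up to constants and needs no knowledge of the profile. The change from $1/b$ to $1/b^2$ is the known effect of the recursive estimator. The change from $\sigma_0$ to $\sigma_b$ is due to the function values. The next theorem shows that this gain is the largest possible, and that gradients alone do not provide it.

\begin{theorem}\label{thm:cost}
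There are absolute constants $C_1,C_2$ such that the following holds for every profile, whenever $\kappa\ge C_1$ and $d\ge\max\{n_\epsilon,C_1\log^2(d\kappa)\}$.
\begin{enumerate}
\item[(i)] The least cost at which an algorithm finds an $\epsilon$-stationary point of every problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:var} is
\[
\Theta\Bigl(d\bigl(B_\epsilon+\sqrt{B_\epsilon}\,\kappa\bigr)\Bigr).
\]
\item[(ii)] An algorithm that makes only gradient queries needs $\Omega(p+\sqrt p\,\kappa)$ of them, where $p=\min\{n,1+\sigma_\ell^2/\epsilon^2\}$ and $\ell=\lceil C_2\log(n_\epsilon\kappa)\rceil$.
\end{enumerate}
The proof is in Appendix~\ref{app:cost}.
\end{theorem}

\subsection{Memory and Computation of BAMO}

BAMO keeps a constant number of $d$-dimensional vectors if the directions are regenerated from seeds. The weights can be drawn while streaming over the components, holding $2q+2$ columns of $Y$ and the selected indices. This adds $O(q^2+B)$ stored numbers and the workspace of a small semidefinite program.

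Each snapshot solves at most $n$ such programs, on matrices of order $2q+2$. Our bounds count oracle calls and do not include this work. If a gradient costs only a constant number of values, the results give a saving in backward passes and need not give one in total time.

\section{BAMO with an Arbitrary Budget of Passes}

We now prescribe $N\ge1$ gradient queries and $Q\ge0$ passes separately, with no relation between $n$ and $d$. With $S$ snapshots, each snapshot can spend $N/S$ gradients and $Q/S$ passes. For an integer $\ell\ge0$, define
\[
V_\ell(S)=\begin{cases}\dfrac SN\,\sigma^2_{\lfloor\min\{N,Q\}/S\rfloor+\ell}&\text{if }S>\max\{N/n,\,Q/d\},\\[6pt]0&\text{otherwise,}\end{cases}
\]
\[
\cR_\ell(N,Q)=\min\Bigl\{L\Delta,\ \frac{L\Delta d}{Q},\ \min_{S\in\{1,\dots,N\}}\Bigl[\frac{L\Delta}{\sqrt{NS}}+V_\ell(S)\Bigr]\Bigr\}.
\]
The middle term is infinite when $Q=0$.

\begin{theorem}\label{thm:tradeoff}
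For all $n,d$, all profiles and all integers $N\ge1$, $Q\ge0$,
\[
\cE(20N,4Q)\le8\,\cR_0(N,Q).
\]
Conversely, there are absolute constants $c,K,C_3$ such that, if $\ell=\lceil C_3\log(N+Q+1)\rceil$ and $d\ge\ell^2$, then
\[
\cE(N,Q)\ge c\,\cR_\ell(KN,KQ).
\]
The proof is in Appendix~\ref{app:tradeoff}.
\end{theorem}

For the constant profile, $\cR_\ell=\cR_0$. Hence no logarithmic gap remains under the original assumptions of \citet{vamo}.

\section{Applications}

We evaluate the bounds on three profiles, with $L=\Delta=\sigma_0=1$. In the first two, $\epsilon$ is small and $n,d\ge\epsilon^{-2}$.

\paragraph{Polynomial decay.}
Let $\sigma_k^2=(k+1)^{-\beta}$ with $\beta>0$ fixed. Then $B_\epsilon=\Theta(\epsilon^{-2/(1+\beta)})$, and the optimal cost is
\[
\Theta\bigl(d\,\epsilon^{-2-1/(1+\beta)}\bigr).
\]
By Theorem~\ref{thm:cost}(ii), every gradient-only method costs $\Omega(d\epsilon^{-3}\log^{-\beta/2}(1/\epsilon))$ on the same class.

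\paragraph{Low-rank noise.}
Let $\sigma_k=1$ for $k<r$ and $\sigma_k=0$ for $k\ge r$. The range of $\Sigma(\x)$ may vary with $\x$. BAMO needs $O(r+\sqrt r\,\epsilon^{-2})$ gradients and passes. Gradient-only methods need $\Omega(\epsilon^{-3})$ queries as soon as $r\ge C\log(1/\epsilon)$.

\paragraph{Bounded variance only.}
Let $\sigma_k\equiv1$, $N\ge20$, $n\ge N^{2/3}$ and $d\ge\ell^2$ as in Theorem~\ref{thm:tradeoff}. The best $S$ is of order $\min\{N,\max(N^{1/3},Q/d)\}$, so
\[
\cE(N,Q)=\Theta\Bigl(\min\Bigl\{N^{-2/3},\ \sqrt{\frac{d}{NQ}},\ \frac dQ\Bigr\}\Bigr).
\]
Without spectral decay, passes therefore improve the worst-case rate only once $Q\gg dN^{1/3}$. Between $Q=dN^{1/3}$ and $Q=dN$, the two resources obey the product law $NQ=\Theta(d\epsilon^{-4})$.

\section{Conclusion}

Using function values to balance mini-batches replaces the variance in the optimal first-order complexity by an effective dimension. The lower bounds show that no hybrid method does better in the stated regimes, and that spectral decay is necessary for a dimension-free gain. Two questions remain open: the optimal total cost when $d<n_\epsilon$, and the logarithmic shift in Theorem~\ref{thm:tradeoff}. Our results are theoretical, and we have not tested BAMO experimentally.

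\appendix

\section{Balanced Mini-Batches}\label{app:round}

The following is a version of sub-isotropic rounding \citep{bansalgarg,bansal}.

\begin{lemma}\label{lem:round}
For every $Y\in\R^{q\times n}$ and integer $1\le B\le n$, there is a random $\bw\ge0$ that satisfies \eqref{eq:weights} and has at most $B+2q+1$ nonzero entries. If $B=n$, then $\bw=\one/n$.
\end{lemma}

\begin{proof}
Put $k=q+1$. We run a martingale $\z\in[0,1]^n$ from $(B/n)\one$. While at least $2k$ coordinates lie in $(0,1)$, choose a set $A$ of $2k$ of them and let
\[
H=\{\bv\in\R^A:Y\bv=0,\ \one^\top\bv=0\},\qquad\dim H\ge k.
\]
Let $\mathcal U$ be the compact convex set of positive semidefinite matrices with trace one and range in $H$.

We claim that some $U\in\mathcal U$ satisfies $U\preceq2\diag U$. Let $X\succ0$ be indexed by $A$, and put $D=\diag X$. The matrix $D^{-1/2}XD^{-1/2}$ is positive definite with trace $2k$. Its Rayleigh quotient is therefore at most $2$ at some nonzero vector of $D^{1/2}H$. This gives a unit $\bv\in H$ with $\bv^\top X\bv\le2\bv^\top D\bv$. Hence
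\[
\max_{U\in\mathcal U}\ \langle X,2\diag U-U\rangle\ge0 .
\]
By continuity this holds for all $X\succeq0$ of trace one, and the minimax theorem proves the claim.

Write $U=\sum_jp_j\bv_j\bv_j^\top$ with $p_j>0$ and unit $\bv_j\in H$. Let $\alpha_j^\pm>0$ be maximal with $\z\pm\alpha_j^\pm\bv_j\in[0,1]^n$. Move to $\z\pm\alpha_j^\pm\bv_j$ with probability proportional to
\[
\frac{p_j}{\alpha_j^\pm(\alpha_j^++\alpha_j^-)}.
\]
The increment has mean zero, and its covariance is a multiple of $U$. It preserves $Y\z$ and $\one^\top\z$, and it makes one more coordinate integral. So the process stops within $n$ steps.

Martingale increments are uncorrelated, so the final point satisfies $\Cov(\z)\preceq2\diag\Cov(\z)$. Also $\operatorname{Var}z_i\le\E z_i=B/n$. At most $B$ coordinates equal one, and at most $2k-1$ are fractional. Take $\bw=\z/B$.
\end{proof}

\section{Second Moment of the Balanced Estimator}

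\begin{proposition}\label{prop:moment}
If every $f_i$ is $L$-smooth, the estimator \eqref{eq:est} at $\x$ satisfies $\E\hat\g=\nabla f(\x)$ and
\[
\E\|\hat\g-\nabla f(\x)\|^2\le\frac{8\tau_r(\x)+qL^2\mu^2}{B}.
\]
\end{proposition}

\begin{proof}
Unbiasedness follows from $\E\bw=\one/n$. Let $G\in\R^{d\times n}$ have columns $\nabla f_i(\x)-\nabla f(\x)$, and put $\y=\bw-\one/n$. Since $\one^\top\y=0$, we have $\hat\g-\nabla f(\x)=G\y$. For $r=0$, the claim follows from \eqref{eq:weights} and $\|G\|_F^2=n\tau_0(\x)$.

Let $r\ge1$, and let $\Omega\in\R^{q\times d}$ have rows $\bu_j^\top$. By \eqref{eq:sketch} and \eqref{eq:weights}, $0=Y\y=(\Omega G+E)\y$ for a matrix $E$ with $|E_{ji}|\le L\mu/2$. For any matrix $A$ determined by $\Omega$, it follows that $G\y=(G-A\Omega G-AE)\y$. Hence
\begin{equation}\label{eq:anyA}
\E\bigl[\|G\y\|^2\mid\Omega\bigr]\le\frac{4}{nB}\bigl(\|G-A\Omega G\|_F^2+\|AE\|_F^2\bigr).
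\end{equation}

Let the columns of $W$ be $r'=\min\{r,d\}$ leading orthonormal eigenvectors of $\Sigma(\x)$. Put $G_\perp=(I-WW^\top)G$, so that $\|G_\perp\|_F^2=n\tau_r(\x)$. The matrix $\Omega_1=\Omega W$ is a standard Gaussian $q\times r'$ matrix, independent of $\Omega G_\perp$. The formula for the mean of an inverse Wishart matrix gives
\[
\E\|\Omega_1^+\|_F^2=\frac{r'}{q-r'-1}\le1 .
\]
Choose $A=W\Omega_1^+$. Then $G-A\Omega G=G_\perp-W\Omega_1^+\Omega G_\perp$, and these two terms have orthogonal ranges. Therefore
\[
\E\|G-A\Omega G\|_F^2=(1+\E\|\Omega_1^+\|_F^2)\|G_\perp\|_F^2\le2n\tau_r(\x),
\qquad \E\|AE\|_F^2\le\frac{nqL^2\mu^2}{4}.
\]
Substituting into \eqref{eq:anyA} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
A snapshot uses at most $B+4r+3\le8B$ gradients and $4r$ passes. This gives the query counts.

Consider any snapshot estimator whose mean squared error is at most $\nu$ at every point. Fix an epoch and put $\e_k=\bv_k-\nabla f(\x_k)$. Given the past, $\e_k-\e_{k-1}$ has mean zero and second moment at most $L^2\eta^2\|\bv_{k-1}\|^2/b$. Since $mL^2\eta^2/b\le1/4$,
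\[
\sum_{k<m}\E\|\e_k\|^2\le m\nu+\frac14\sum_{k<m}\E\|\bv_k\|^2.
\]
Smoothness and $L\eta\le1/2$ give
\[
f(\x_{k+1})\le f(\x_k)-\frac\eta2\|\nabla f(\x_k)\|^2-\frac\eta4\|\bv_k\|^2+\frac\eta2\|\e_k\|^2 .
\]
Take expectations and sum over all steps and epochs. The terms in $\|\bv_k\|^2$ have a negative total coefficient, so
\begin{equation}\label{eq:generic}
\E\|\nabla f(\bar\x)\|^2\le\frac{2\Delta}{\eta T}+\nu=\frac{4L\Delta}{T}\max\{1,\sqrt{m/b}\}+\nu .
\end{equation}
Proposition~\ref{prop:moment} supplies $\nu$, and $\nu=0$ if $B=n$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}\label{app:cor}

\begin{proof}
For (i), $S=T/b$ gives the query counts. Since $q\le3B$, we have $qL^2\mu^2/B\le3L\Delta/T$. Either $B=b^2$, or $B=n$ and the last term of \eqref{eq:rate} is absent. The bound follows in both cases.

For (ii), the first term of \eqref{eq:rate} is $4L\Delta/(S\sqrt B)\le\epsilon^2/2$. If $B<n$, then $B=32r$ and $\sigma_r^2\le r\epsilon^2$. The second term is then at most $(8+3)\epsilon^2/32$. There are at most $10BS$ gradient queries and $4BS$ passes, and $BS\le B+8\sqrt B\kappa$.
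\end{proof}

\section{Hard Instances for Mixed Oracles}

All our lower bounds follow from one statement. Put $\theta=1/24$ and $\delta=\theta^2/16$.

\begin{proposition}\label{prop:hard}
There are absolute constants $C_0$ and $c_0\in(0,1]$ with the following property. Let $S=2^h$, $n_0\le n$ and $d_0\ge\ell$ be positive integers with
\[
\ell\ge C_0\log\bigl(2Sn_0(N+Q+M+1)\bigr),\qquad 2d_0+2h\ell\le d,\qquad
\frac N{n_0}+\frac Q{d_0}+\frac M{n_0d_0}\le\delta S .
\]
Then
\[
\cE(N,Q,M)\ge c_0\min\Bigl\{\frac{L\Delta}{S\sqrt{n_0}},\ \frac{\sigma^2_{\min\{n_0,d_0\}}}{n_0}\Bigr\}.
\]
If $n_0=1$, the second term can be omitted. If $S=1$, the first can be replaced by $L\Delta$.
\end{proposition}

The instance forces the algorithm to estimate the column means of $S$ Gaussian $d_0\times n_0$ matrices, one after another. A binary counter records its progress, so the same coordinates can be reused for all the matrices.

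\subsection{Construction}

\paragraph{Tree and coordinates.}
Take the complete binary tree of height $h$, with root $o$ and leaves at height $0$. The left and right children of $v$ are $v_0$ and $v_1$. Order the nodes in post-order: left subtree, right subtree, then the node itself.

Each height has two blocks of coordinates, one shared by its left children and one by its right children. The root counts as a left child. Blocks have dimension $d_0$ at height $0$ and $\ell$ elsewhere. Any remaining coordinates are unused. Write $[v]$ for the block of $v$. Nodes and blocks of height $j$ have scale $D_j=(3/2)^j$, which we also write as $D_v$.

\paragraph{Hidden vectors.}
All draws are independent. For an internal node, draw $\bu_v\sim\mathcal N(0,I_\ell/\ell)$. For a leaf, draw
\[
\g_{v,1},\dots,\g_{v,n_0}\sim\mathcal N\bigl(0,\tfrac{n_0}{d_0}I_{d_0}\bigr),\qquad
\bu_v=\frac1{n_0}\sum_p\g_{v,p}\sim\mathcal N(0,I_{d_0}/d_0).
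\]
Let $n'=n_0\lfloor n/n_0\rfloor\ge n/2$. For $i\le n'$, put $\tilde\g_{v,i}=(n/n')\g_{v,p}$, where $p\equiv i\pmod{n_0}$. For $i>n'$, put $\tilde\g_{v,i}=0$. The average of the $n$ vectors $\tilde\g_{v,i}$ is $\bu_v$.

Let $\mathcal G$ be the event that $1/2\le\|\bu_v\|\le2$ and $\|\g_{v,p}\|\le2\sqrt{n_0}$ for all these vectors. Gaussian norm concentration gives $\Pr(\mathcal G)\ge1-CSn_0e^{-c\ell}\ge3/4$ for large $C_0$.

\paragraph{Functions.}
Put
\[
\rho(\z)=\frac{\z}{\sqrt{1+\|\z\|^2}},\qquad\rho_v=\rho(\x_{[v]}/D_v),\qquad a_v=\langle\bu_v,\rho_v\rangle .
\]
For $k=1,2,3$, fix a smooth nondecreasing $\chi_k$ that equals $0$ on $(-\infty,(2k-1)\theta]$ and $1$ on $[2k\theta,\infty)$. Let $H_0=4$ and $H_j=2H_{j-1}+4D_j$, so that $H_j\le16\cdot2^j$. At a leaf, define
\[
\Gamma_v=1,\qquad R_v=2+a_v,\qquad Z_{v,i}=(1-\chi_1(a_v))\langle\tilde\g_{v,i}-\bu_v,\rho_v\rangle .
\]
At a node of height $j\ge1$, define
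\begin{align*}
\Gamma_v&=1-(1-\chi_1(a_{v_1}))(1-\chi_1(a_v)),\\
R_v&=(1-\chi_2(a_v))\bigl[R_{v_0}+\chi_3(a_{v_0})R_{v_1}\bigr]+2H_{j-1}\chi_2(a_v)+D_j\Gamma_v(2+a_v),\\
Z_{v,i}&=(1-\chi_2(a_v))\bigl[Z_{v_0,i}+\chi_3(a_{v_0})Z_{v_1,i}\bigr].
\end{align*}
Let $\phi(\z)=\frac12(\|\z\|-2)_+^2$, whose gradient is $1$-Lipschitz. Let $\Phi(\x)$ be the sum over all blocks of $D_j\phi(\x_{\rm block}/D_j)$, where $j$ is the height of the block. The unscaled components and their average are
\[
F_i=\Phi-R_o-Z_{o,i},\qquad F=\Phi-R_o .
\]

On $\mathcal G$ we have $|a_v|\le2$, and induction gives $0\le R_v\le H_j$ at height $j$. Treating the $a_w$ as independent variables, we also have
\begin{gather}
\partial R_v/\partial a_v\ge D_v\Gamma_v,\label{eq:mono}\\
a_v\ge4\theta\ \Longrightarrow\ R_v=\text{const}+D_va_v\ \text{ and }\ Z_{v,i}=0.\label{eq:closed}
\end{gather}
For \eqref{eq:mono}, note that the bracket in $R_v$ is at most $2H_{j-1}$ and that $\Gamma_v$ is nondecreasing in $a_v$. Statement \eqref{eq:closed} follows from $\chi_1(a_v)=\chi_2(a_v)=1$.

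\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:regular}
On $\mathcal G$, every $F_i$ is $C\sqrt{n_0}$-smooth and $F(\mathbf 0)-\inf F\le16S$. At every point, the covariance of the gradients $\nabla F_i$ has trace at most $Cn_0$ and rank at most $\min\{n_0,d_0\}$. It vanishes if $n_0=1$.
\end{lemma}

\begin{proof}
The gap bound follows from $\Phi\ge0=\Phi(\mathbf 0)$ and $0\le R_o\le16S$.

The first two derivatives of $\rho$ are bounded by an absolute constant. Hence $\|\nabla a_v\|\le C/D_v$ and $\|\nabla^2a_v\|\le C/D_v^2$. Let $v$ have height $j\ge1$. The open sets $\{a_{v_0}<5\theta\}$ and $\{a_{v_0}>4\theta\}$ cover $\R^d$. On each of them,
\begin{equation}\label{eq:onechild}
R_v=\alpha R_{v'}+\beta,\qquad Z_{v,i}=\alpha Z_{v',i}
\end{equation}
for a single child $v'$. On the first set, $v'=v_0$ and $\alpha=1-\chi_2(a_v)$. On the second, by \eqref{eq:closed}, $v'=v_1$ and $\alpha=(1-\chi_2(a_v))\chi_3(a_{v_0})$.

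In both cases $0\le\alpha\le1$. Moreover $\alpha$ and $\beta/2^j$ are functions of $(a_v,a_{v_0},a_{v_1})\in[-2,2]^3$ whose first two derivatives are bounded by an absolute constant. Thus
\[
\|\nabla R_v\|\le\|\nabla R_{v'}\|+\frac{C2^j}{D_j},\qquad
\|\nabla^2R_v\|\le\|\nabla^2R_{v'}\|+\frac{C\|\nabla R_{v'}\|}{D_j}+\frac{C2^j}{D_j^2}.
\]
The first recursion gives $\|\nabla R_v\|\le C(4/3)^j$. The increments in the second are then at most $C(8/9)^j$, so $\|\nabla^2R_o\|\le C$.

Now iterate \eqref{eq:onechild} down from the root. Near any given point,
\[
Z_{o,i}=\omega\,\langle\tilde\g_{w,i}-\bu_w,\rho_w\rangle ,
\]
where the leaf $w$ and the function $\omega$ do not depend on $i$. The function $\omega$ is a product of factors in $[0,1]$, one for each height $j$, with gradient at most $C/D_j$ and Hessian at most $C/D_j^2$. Since $\sum_j1/D_j\le3$, the first two derivatives of $\omega$ are bounded by $C$. As $\|\tilde\g_{w,i}-\bu_w\|\le6\sqrt{n_0}$, the first two derivatives of $Z_{o,i}$ are bounded by $C\sqrt{n_0}$. This proves the smoothness and trace bounds.

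Finally, $\nabla Z_{o,i}$ is the image of $\tilde\g_{w,i}-\bu_w$ under a linear map that does not depend on $i$. These vectors lie in the span of $\g_{w,1},\dots,\g_{w,n_0}\in\R^{d_0}$, and they vanish if $n_0=1$.
\end{proof}

\begin{lemma}\label{lem:gradient}
On $\mathcal G$, if $a_o\le6\theta$ at $\x$, then $\|\nabla F(\x)\|\ge1/100$.
\end{lemma}

\begin{proof}
We first prove the following by induction on the height. If $a_v\le6\theta$, then some $w$ in the subtree of $v$ satisfies
\begin{equation}\label{eq:pull}
a_w\le6\theta,\qquad\nabla_{[w]}R_v=\gamma\,\nabla_{[w]}a_w\quad\text{with }\gamma\ge D_w .
\end{equation}
If $\Gamma_v=1$, which covers the leaves, take $w=v$. No descendant uses the block $[v]$, so \eqref{eq:mono} applies. Otherwise $a_v<2\theta$ and $a_{v_1}<2\theta$, and near $\x$,
\[
R_v=R_{v_0}+\chi_3(a_{v_0})R_{v_1}+D_v\Gamma_v(2+a_v).
\]
The last term depends only on the blocks $[v]$ and $[v_1]$. There are three cases.
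\begin{itemize}
\item If $a_{v_0}<5\theta$, the middle term vanishes near $\x$. Take the node $w$ given by induction for $v_0$. Its block is neither $[v]$ nor $[v_1]$.
\item If $5\theta\le a_{v_0}\le6\theta$, take $w=v_0$, the only node of the subtree that uses $[v_0]$. By \eqref{eq:closed}, $\gamma=D_{v_0}+\chi_3'(a_{v_0})R_{v_1}\ge D_{v_0}$.
\item If $a_{v_0}>6\theta$, then $\chi_3(a_{v_0})=1$ near $\x$. Take the node $w$ given by induction for $v_1$. By \eqref{eq:closed}, $R_{v_0}$ depends locally only on $[v_0]\ne[w]$. The last term contributes only if $w=v_1$, and then it can only increase $\gamma$.
\end{itemize}

Apply \eqref{eq:pull} at the root. Put $\z=\x_{[w]}/D_w$, $\e=\bu_w/\|\bu_w\|$, $s=\sqrt{1+\|\z\|^2}$ and $a=\langle\e,\rho(\z)\rangle$. Since $6\theta=1/4$ and $\|\bu_w\|\ge1/2$, we have $-1\le a\le1/2$. With $J=(I-\rho(\z)\rho(\z)^\top)/s$ the Jacobian of $\rho$,
\[
-\nabla_{[w]}F=\gamma'J\e-\nabla\phi(\z),\qquad\gamma'\ge1/2 .
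\]
Test this vector against $2\e-\z$. We have
\[
\langle J\e,2\e-\z\rangle=\frac{2(1-a^2)}{s}-\frac a{s^2}\ge\frac{2-2a^2-a}{s^2}\ge\frac1{s^2},
\qquad-\langle\nabla\phi(\z),2\e-\z\rangle\ge(\|\z\|-2)_+^2 .
\]
Therefore
\[
\|\nabla F\|\ge\frac{1/(2s^2)+(\|\z\|-2)_+^2}{2+\|\z\|}.
\]
This is at least $1/100$ if $\|\z\|\le3$, and at least $1/5$ otherwise.
\end{proof}

\begin{lemma}\label{lem:chain}
For a leaf $t$, let $O_t$ be the open set on which $a_w<\theta$ for all nodes $w\ge t$. For all values of the hidden vectors,
\begin{equation}\label{eq:sim}
F_i=\Psi_{t,i}-\omega_t\,\langle\tilde\g_{t,i},\rho_t\rangle\quad\text{on }O_t,
\end{equation}
where $\Psi_{t,i}$ and $\omega_t$ are differentiable functions on $\R^d$ determined by the hidden vectors of the nodes before $t$.
\end{lemma}

\begin{proof}
Put $P_v=R_v+Z_{v,i}$. On $O_t$ we have $P_t=2+\langle\tilde\g_{t,i},\rho_t\rangle$. For a proper ancestor $v$ of $t$, both $v\ge t$ and $v_1\ge t$. Hence $P_v=P_{v_0}+\chi_3(a_{v_0})P_{v_1}$ on $O_t$. If $t$ is in the left subtree, then $v_0\ge t$ and $P_v=P_{v_0}$. If $t$ is in the right subtree, then $P_{v_0}$ and $a_{v_0}$ involve only nodes before $t$. Induction from $t$ up to the root gives \eqref{eq:sim}.
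\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
Fix the algorithm and its random seed. We regard it as defined, and as respecting its budgets, on every sequence of answers.

\emph{Simulation.} We maintain a current leaf $t$, initially the first. All hidden vectors of the nodes before $t$ are revealed. Every query is answered from the right side of \eqref{eq:sim}. To do so it suffices to reveal linear measurements of the individual vectors $\g_{t,p}$: one for a value query, $n_0$ for a pass, and $d_0$ for a gradient query. We charge these numbers to $t$. After an answer that brings the charge of $t$ above $\delta n_0d_0$, the next leaf becomes current.

The total charge is at most $\delta Sn_0d_0$, so the simulation never moves past the last leaf. When a query or the output is chosen, the current leaf has had at most $\delta n_0d_0$ measurements, and later nodes have had none.

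\emph{Alignment is unlikely.} Fix a step and a leaf $w$, and condition on everything revealed before that step. Let $\Pi_p$ project onto the span of the directions in which $\g_{w,p}$ has been measured, with $\Pi_p=I$ if it has been revealed. Each measurement concerns a single vector, in a direction determined by the past. By induction on the measurements, the $\g_{w,p}$ are conditionally independent Gaussians with means $\Pi_p\g_{w,p}$ and covariances $\frac{n_0}{d_0}(I-\Pi_p)$. So the conditional law of $\bu_w$ is
\[
\mathcal N\bigl(\hat\bu,(I-\Pi)/d_0\bigr),\qquad\Pi=\frac1{n_0}\sum_p\Pi_p,\qquad0\preceq\Pi\preceq I,
\]
where $\hat\bu$ is the conditional mean. On the event $\{w\ge t\}$ we have $\tr\Pi\le\delta d_0$.

Unconditionally $\bu_w\sim\mathcal N(0,I/d_0)$. Computing its moment generating function by conditioning gives, for each fixed $\y$,
\[
\E\exp\bigl(\sqrt{d_0}\langle\y,\hat\bu\rangle-\tfrac12\y^\top\Pi\y\bigr)=1 .
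\]
Integrating over $\y\sim\mathcal N(0,I)$, as in the method of mixtures \citep[see][]{abbasi}, gives
\[
\E\Bigl[\det(I+\Pi)^{-1/2}\exp\bigl(\tfrac{d_0}2\hat\bu^\top(I+\Pi)^{-1}\hat\bu\bigr)\Bigr]=1 .
\]
Now $\det(I+\Pi)\le e^{\tr\Pi}$ and $(I+\Pi)^{-1}\succeq I/2$. By Markov's inequality,
\[
\Pr\bigl(w\ge t,\ \|\hat\bu\|\ge\theta/2\bigr)\le e^{\delta d_0/2-\theta^2d_0/16}=e^{-\delta d_0/2}.
\]
Let $\e$ be determined by the past, with $\|\e\|\le1$. Conditionally, $\langle\bu_w-\hat\bu,\e\rangle$ is a centered Gaussian of variance at most $1/d_0$. It is at least $\theta/2$ with probability at most $e^{-\theta^2d_0/8}$. Thus
\begin{equation}\label{eq:align}
\Pr\bigl(w\ge t,\ \langle\bu_w,\e\rangle\ge\theta\bigr)\le2e^{-\delta\ell/2}.
\end{equation}
The same bound holds for an internal node $w$, because on $\{w\ge t\}$ its conditional law is still $\mathcal N(0,I/\ell)$.

\emph{Coupling.} Apply \eqref{eq:align} with $\e=\rho_w$ to all nodes, all queries and the output. Except with probability $4S(N+Q+M+1)e^{-\delta\ell/2}\le1/4$, each of these points lies in $O_t$ for the leaf $t$ that is then current. Since $O_t$ is open, Lemma~\ref{lem:chain} shows that all simulated values and gradients are then the true ones. So the true run coincides with the simulated run. The root is the last node, so the output has $a_o<\theta$. By Lemma~\ref{lem:gradient}, with probability at least $1/2$, both $\mathcal G$ holds and $\|\nabla F(\bar\x)\|\ge1/100$.

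\emph{Scaling.} Put $f_i(\x)=\zeta\lambda F_i(\x/\lambda)$ with $\lambda=C\sqrt{n_0}\,\zeta/L$. By Lemma~\ref{lem:regular}, on $\mathcal G$ these functions are $L$-smooth, with gap at most $CS\sqrt{n_0}\,\zeta^2/L$. Their gradient covariance has trace at most $Cn_0\zeta^2$ and rank at most $k_0=\min\{n_0,d_0\}$. Choose
\[
\zeta^2=c\min\bigl\{L\Delta/(S\sqrt{n_0}),\ \sigma_{k_0}^2/n_0\bigr\};
\]
if this is zero, there is nothing to prove. Assumption~\ref{as:smooth} holds. So does Assumption~\ref{as:var}, since $\tau_k\le\sigma_{k_0}^2\le\sigma_k^2$ for $k<k_0$ and $\tau_k=0$ for $k\ge k_0$. If $n_0=1$, the covariance vanishes and the second term in $\zeta^2$ is omitted. Averaging over the seed and the hidden vectors gives an admissible instance with $\E\|\nabla f(\bar\x)\|^2\ge\zeta^2/20000$.

\emph{The case $S=1$.} Use instead $F_i=\frac12\|\z\|^2-\langle\tilde\g_{o,i},\z\rangle$, where $\z=\x_{[o]}$. Queries are answered exactly by the same numbers of linear measurements. Apply \eqref{eq:align} to the output, with $\e=\z/\|\z\|$, or $\e=0$ if $\z=0$. With probability at least $1/2$, the event $\mathcal G$ holds and
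\[
\|\nabla F\|^2=\|\z-\bu_o\|^2\ge\|\z\|^2-2\theta\|\z\|+\tfrac14\ge\tfrac14-\theta^2 .
\]
On $\mathcal G$ these components are $1$-smooth, with gap at most $2$ and the same covariance bounds as before. Scaling with $\lambda=\zeta/L$ replaces the first term in $\zeta^2$ by $L\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\begin{proof}
\emph{Upper bound.} If $n\le32d$, a pass costs $O(d)$ and Corollary~\ref{cor:rate}(ii) applies directly.

If $n>32d$, then $n_\epsilon\le d$ implies $\sigma_0^2\le d\epsilon^2$ and $B=32B_\epsilon\le32d$. At each snapshot, draw $32d$ independent uniform indices and apply the balanced estimator to these components only. Their mean gradient has mean squared error at most $\epsilon^2/32$. The spectral tail of their covariance after $r$ eigenvalues is at most their mean squared distance from any affine subspace of dimension at most $r$. Taking the principal affine subspace of the full set of gradients shows that this tail has expectation at most $\sigma_r^2$.

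By Proposition~\ref{prop:moment} and conditional unbiasedness, $\nu\le(1+8+3)\epsilon^2/32$. So \eqref{eq:generic} gives accuracy $\epsilon$ with the same parameters, and each pass now costs $32d$.

\emph{Lower bounds.} For (i), put $p=B_\epsilon$, $d_0=\lfloor d/4\rfloor$ and $\ell=\lceil C_2\log(d\kappa)\rceil$. For (ii), take $p$ and $\ell$ from the statement, and put $d_0=\ell$. In both cases let
\[
n_0=\max\{1,\lfloor c_0p/2\rfloor\},
\]
and let $S=2^h$ be the largest power of two not exceeding $\max\{1,c_0\kappa/(2\sqrt{n_0})\}$. Then $n_0\le n_\epsilon\le d$, $S\le\kappa$, and
\[
Sn_0\ge c\,(p+\sqrt p\,\kappa).
\]

Suppose that the cost is at most $\delta dSn_0/6$, and count each pass as $n$ value queries. Then we may take $N\le\delta Sn_0/6$ and $M\le\delta dSn_0/6$, with $M=0$ in (ii). Since $d_0\ge d/5$ in (i), the budget condition of Proposition~\ref{prop:hard} holds in both cases. Its condition on $\ell$ holds for large $C_2$. The conditions $d_0\ge\ell$ and $2d_0+2h\ell\le d$ then hold for large $C_1$.

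It remains to check that both terms of the resulting bound exceed $\epsilon^2$. If $S\ge2$, then $c_0L\Delta/(S\sqrt{n_0})\ge2\epsilon^2$. If $S=1$, we use $c_0L\Delta>\epsilon^2$.

The second term matters only if $n_0\ge2$. In that case $p\ge4$, so $p-1>p/2\ge n_0/c_0\ge n_0$. Moreover,
\[
\sigma^2_{\min\{n_0,d_0\}}\ge(p-1)\epsilon^2 .
\]
In (i) this follows from $n_0\le p-1$ and the minimality of $B_\epsilon$. In (ii) it follows from $d_0=\ell$ and the definition of $p$. Hence $c_0\sigma^2_{\min\{n_0,d_0\}}/n_0>\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

\begin{proof}
\emph{Upper bound.} Since $\cE$ is an infimum over algorithms, we may let $\mu\to0$. Returning $\mathbf 0$ gives error at most $2L\Delta$.

Coordinate differences estimate $\nabla f$ with $d+1$ passes and squared error at most $dL^2\mu^2/4$. If $Q\ge d$, use them in \eqref{eq:generic} with $m=b=1$ and $S=\lfloor Q/d\rfloor$. This gives error $8L\Delta d/Q$ with at most $2Q$ passes. If $Q<d$, the term $L\Delta d/Q$ does not attain the minimum in $\cR_0$.

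Now fix $S\le N$, and take $m=\lceil N/S\rceil$ and $b=1$. The first term of \eqref{eq:generic} is at most $4L\Delta/\sqrt{NS}$. If $S\le N/n$, use exact gradients at the snapshots. If $S\le Q/d$, use coordinate differences. Otherwise use \eqref{eq:est} with $B=m\le n$ and $r=\lfloor\min\{N,Q\}/S\rfloor$. In each case $\nu\le8V_0(S)$ in the limit, with at most $10mS\le20N$ gradient queries and $4Q$ passes.

\emph{Lower bound.} Let $K=\lceil12/\delta\rceil$, $N'=KN$ and $Q'=KQ$. Write $A(S)=L\Delta/\sqrt{N'S}$. Let $V$ and $\cR$ denote $V_\ell$ and $\cR_\ell$ for the budgets $(N',Q')$.

Consider an integer $S$ with
\[
\max\{N'/n,\ Q'/d\}\le S\le N'+\lceil Q'/d\rceil .
\]
Let $\bar S=2^h\in(S/2,S]$, and put
\[
n_0=\max\{1,\lfloor N'/S\rfloor\}\le n,\qquad d_0=\lfloor Q'/(4S)\rfloor+\ell .
\]
Then $N/n_0+Q/d_0\le6S/K\le\delta\bar S$. For large $C_3$, the condition on $\ell$ in Proposition~\ref{prop:hard} holds and $4(h+1)\le\ell$. Hence $2d_0+2h\ell\le d/2+\ell^2/2\le d$. So the proposition applies with $\bar S$ leaves.

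Taking $S=N'+\lceil Q'/d\rceil$ gives $n_0=1$ and
\begin{equation}\label{eq:lb1}
\cE(N,Q)\ge\frac{c_0}{3}\min\{L\Delta/N',\ L\Delta d/Q'\}.
\end{equation}
Every $S\le N'$ with $V(S)>0$ is also in the range above. For such $S$ we have $n_0\le N'/S$ and $\min\{n_0,d_0\}\le\lfloor\min\{N',Q'\}/S\rfloor+\ell$. Therefore
\begin{equation}\label{eq:lb2}
\cE(N,Q)\ge c_0\min\{A(S),V(S)\}\quad(1\le S\le N'),\qquad
\cE(N,Q)\ge c_0\min\{L\Delta,V(1)\}.
\end{equation}

If $V(S)<A(S)$ for all $S\le N'$, then $\cR\le\min\{2L\Delta/N',L\Delta d/Q'\}$, and \eqref{eq:lb1} suffices. Otherwise let $S^*$ be the least $S$ with $V(S)\ge A(S)$. If $S^*=1$, then $\cR\le\min\{L\Delta,2V(1)\}$, and the second bound in \eqref{eq:lb2} suffices. If $S^*>1$, then
\[
\cR\le2A(S^*-1)\le2\sqrt2\,A(S^*),
\]
and the first bound in \eqref{eq:lb2}, applied at $S^*$, completes the proof.
\end{proof}

\end{document}
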